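# Goldstein Stationarity for Discontinuous Programs: Directional Convexificators and the Sharp Number of Function Evaluations in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies how many function values are needed to find an approximate stationary point of a discontinuous program. Let $\varphi:\mathbb R^n\to[0,+\infty]$ be lower semicontinuous, with $\varphi\le\Delta$ on at least a fraction $p$ of the ball of radius $\delta/4$ about the starting point. A point is $(\delta,\varepsilon)$-stationary, in the sense of Goldstein, if a convex combination of subgradients taken within distance $\delta$ has norm below $\varepsilon$. Such a point satisfies the corresponding inclusion for every choice of directional upper convexificators on closed convex cones. Put $\kappa=\Delta/(\delta\varepsilon)\ge1$ and $\ell=\log(e\kappa/p)$. We give a randomized algorithm that finds such a point with probability at least $9/10$ from $O((n+\ell^2)^2\kappa^3/p)$ values of $\varphi$. No continuity or Lipschitz constant is assumed. For $\kappa\ge4000$ and $n\ge C\ell$, we prove that every randomized algorithm using only function values needs $\Omega(n^2\kappa^3/p)$ of them, even on $C^\infty$ functions. The complexity is therefore $\Theta(n^2\kappa^3/p)$ when $\kappa\ge4000$ and $n\ge C\ell^2$. Applied to a penalty function, the algorithm yields an approximate weak stationarity condition, without constraint qualifications, for programs with vanishing constraints whose data are lower semicontinuous and whose equality and controlling functions are continuous.

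**Keywords:** directional convexificators; lower semicontinuous functions; vanishing constraints; Goldstein stationarity; oracle complexity

**MSC:** 49J52; 90C26; 90C46; 90C56; 90C60

## 1. Introduction

Mathematical programs with vanishing constraints (MPVCs) were introduced by Achtziger and Kanzow [1] as a model for structural design. Mohapatra, Sachan and Laha [2] extended their optimality theory to discontinuous data. Their tool is the directional convexificator of Dempe and Pilecka [3], which restricts the convexificator of Jeyakumar and Luc [4] to a cone of continuity directions. Lafhim and Kalmoun [5] had treated equilibrium constraints in the same way. The concluding section of [2] names the practical purpose of such conditions: they should serve as stopping criteria, so that stationary points of discontinuous problems can be computed. Whether this can be done, and at what cost, is not addressed there.

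For Lipschitz functions, there is a complexity theory based on the approximate stationarity of Goldstein [6]. Let $L$ be the Lipschitz constant and $\Delta$ the initial gap. Zhang et al. [7] and Davis et al. [8] found $(\delta,\varepsilon)$-stationary points with about $L^2\Delta/(\delta\varepsilon^3)$ gradients, and Cutkosky, Mehta and Orabona [9] attained this rate with stochastic gradients. Methods using only function values were given by Lin, Zheng and Jordan [10] and improved to $O(nL^2\Delta/(\delta\varepsilon^3))$ evaluations by Kornowski and Shamir [11]. Lei et al. [12] allowed polynomially growing local Lipschitz constants, and Grimmer and Jia [13] allowed Lipschitz constraints. All these bounds depend on Lipschitz information.

Without such information, the general results known to us are asymptotic. They include the mollifier subgradients of Ermoliev, Norkin and Wets [14], direct search with hidden constraints and discontinuities [15,16], and gradient sampling for directionally Lipschitz functions [17]. Complexity bounds that admit non-Lipschitz terms use explicit structure, such as computable proximal maps [18].

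The objective of this paper is to determine the complexity for arbitrary lower semicontinuous functions $\varphi\ge0$. The value $+\infty$ is allowed, so closed constraints may be hidden in $\varphi$. The only other assumption is that $\varphi\le\Delta$ on a fraction $p$ of a starting ball of radius $\delta/4$. With $\kappa$ and $\ell$ as in the abstract, the number of function values that a randomized algorithm needs is

$$\Theta\!\left(\frac{n^2}{p}\Big(\frac{\Delta}{\delta\varepsilon}\Big)^{3}\right)\qquad\text{for }\kappa\ge4000,\ n\ge C\ell^2 .$$

In every dimension the algorithm needs only polynomially many values in $n$, $\kappa$ and $1/p$. The lower bound already holds for $C^\infty$ functions. Thus, in this range, jumps and hidden constraints cost no more than the absence of a bound on the Lipschitz constant.

Several ingredients come from earlier work. The outer loop of the algorithm is the online-to-nonconvex conversion of [9], which was combined with smoothing in [11]. We apply it to a version of the local entropy of Chaudhari et al. [19]. The lower bound uses a chain of hidden directions, in the spirit of Carmon et al. [20], and the $n^2$ cost of noisy evaluations, as in Shamir [21]. Hiding information under a fixed perturbation also appears in Singer and Vondrák [22].

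The paper is arranged as follows. Section 2 collects definitions and tools. Section 3 formulates the problem and derives approximate optimality conditions in terms of directional convexificators. Section 4 presents the algorithm, and Section 5 proves the lower bound. Section 6 contains conclusions and open questions.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for the open ball, $\operatorname{co}$ for the convex hull, and $t_+=\max\{t,0\}$. Logarithms are natural, and $C,c,C_i,c_i$ are positive absolute constants.

Let $u:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (lsc), and let $y\in\operatorname{dom}u$. The Fréchet subdifferential $\hat\partial u(y)$ consists of all $\xi$ with
$$u(y')\ge u(y)+\langle\xi,y'-y\rangle+o(\|y'-y\|).$$
It is empty outside $\operatorname{dom}u$. The lower Dini derivative is $u^-(y,d)=\liminf_{t\downarrow0}(u(y+td)-u(y))/t$.

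**Definition 1** ([3]). A vector $d$ is a *continuity direction* of $u$ at $y$ if $u(y+td)\to u(y)$ as $t\downarrow0$. Let $D$ be a cone of continuity directions. A nonempty closed set $\partial_D^*u(y)$ is a *directional upper convexificator* if
$$u^-(y,d)\le\sup_{\xi\in\partial_D^*u(y)}\langle\xi,d\rangle\qquad\text{for all }d\in D.$$

Throughout, $D$ is closed and convex and contains $0$, and $N_D(0)$ is its polar cone. Given any choice of a cone $D(y)$ and a convexificator at each point of $\operatorname{dom}u$, we put
$$\partial^*_\delta u(x)=\operatorname{co}\bigcup_{y\in B(x,\delta)\cap\operatorname{dom}u}\Big(\partial^*_{D(y)}u(y)+N_{D(y)}(0)\Big).$$

We recall the mean value inequality.

**Lemma 1** ([23], Section 3.2). *Let $u$ be lsc, $y\in\operatorname{dom}u$, $y'\neq y$, and let $\lambda<u(y')-u(y)$ be real. Every neighborhood of the segment $[y,y']$ contains a point $z$ at which some $\xi\in\hat\partial u(z)$ satisfies $\langle\xi,y'-y\rangle>\lambda$.*

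**Lemma 2.** *Let $u$ be lsc, $B=B(x,\delta)$, $\|v\|=1$ and $\lambda\in\mathbb R$. The following are equivalent:*

*(a) $\langle\xi,v\rangle\le\lambda$ for all $y\in B$ and $\xi\in\hat\partial u(y)$;*

*(b) $u(y+tv)\le u(y)+\lambda t$ whenever $t>0$ and $y,\,y+tv\in B$.*

*Moreover, $\hat\partial u(y)\subseteq\operatorname{cl}\partial^*_\delta u(x)$ for every $y\in B$.*

**Proof.** Lemma 1 shows that (a) implies (b). The converse follows from $\langle\xi,v\rangle\le u^-(y,v)$.

Suppose that $\xi\in\hat\partial u(y)$ lies outside the closure of $\operatorname{co}\partial_D^*u(y)+N_D(0)$, where $D=D(y)$. Let $d$ strictly separate $\xi$ from this set. Then $\langle\cdot,d\rangle$ is bounded above on $N_D(0)$, so $d\in D$. Hence
$$u^-(y,d)\ge\langle\xi,d\rangle>\sup_{\xi'\in\partial_D^*u(y)}\langle\xi',d\rangle,$$
contrary to Definition 1. □

We also use the following standard facts from probability.

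**Lemma 3.** *(a) ([24], Sections 2.5–2.6) If $\mathbb E e^{X^2/s^2}\le e$, then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{C_0\lambda^2s^2}$ for all real $\lambda$.*

*(b) (Fano's inequality) Let $U,Y$ have mutual information $I(U;Y)$. An event that has probability at most $\pi_0<1$ under the product of their laws has probability at most $(I(U;Y)+\log2)/\log(1/\pi_0)$ under their joint law.*

## 3. Problem Formulation and Approximate Optimality Conditions

### 3.1. Problem Formulation

We consider the minimization of an lsc function $\varphi:\mathbb R^n\to[0,+\infty]$ that is accessible only through its values. Any known lower bound can be shifted to $0$.

**Definition 2.** A point $x$ is *$(\delta,\varepsilon)$-stationary* for $\varphi$ if
$$0\in\operatorname{co}\bigcup_{y\in B(x,\delta)}\hat\partial\varphi(y)+B(0,\varepsilon).$$

For locally Lipschitz functions this is Goldstein's notion [6], written with open balls.

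**Definition 3.** Fix $x_0\in\mathbb R^n$, numbers $\delta,\varepsilon,\Delta>0$, and $p\in(0,1]$. The class $\mathcal F$ consists of all lsc functions $\varphi:\mathbb R^n\to[0,+\infty]$ such that $\varphi\le\Delta$ on at least a fraction $p$ of the volume of $B(x_0,\delta/4)$. We put
$$\kappa=\frac{\Delta}{\delta\varepsilon},\qquad \ell=\log\frac{e\kappa}{p}.$$

We assume $\kappa\ge1$, which can always be arranged by increasing $\Delta$. An *algorithm* knows these parameters, evaluates $\varphi$ at adaptively chosen points, and returns a point. Its choices are measurable functions of the previous answers and of its own random numbers. Only evaluations are counted.

The setting includes the MPVC
$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad h_j(x)=0,\quad H_k(x)\ge0,\quad G_k(x)H_k(x)\le0, \tag{1}$$
with finitely many constraints. Here $f:\mathbb R^n\to[0,+\infty]$ is lsc, the $g_i$ and $G_k$ are real-valued and lsc, and the $h_j$ and $H_k$ are continuous. The function
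$$V=\sum_i(g_i)_++\sum_j|h_j|+\sum_k\Big[(-H_k)_++\min\{(G_k)_+,(H_k)_+\}\Big]$$
is lsc and vanishes exactly on the feasible set. For $\rho>0$ we put $P_\rho=f+\rho V$.

### 3.2. Approximate Optimality Conditions

Every local minimizer in $\operatorname{dom}\varphi$ is $(\delta,\varepsilon)$-stationary. The next proposition describes what the condition says.

**Proposition 1.** *Let $\varphi$ be lsc.*

*(a) A point $x$ fails to be $(\delta,\varepsilon)$-stationary if and only if some unit vector $v$ satisfies*
$$\varphi(y+tv)\le\varphi(y)-\varepsilon t\qquad\text{whenever }t>0\text{ and }y,\,y+tv\in B(x,\delta). \tag{2}$$

*(b) If $x$ is $(\delta,\varepsilon)$-stationary, then $0\in\partial^*_\delta\varphi(x)+B(0,\varepsilon)$ for every choice of directional upper convexificators.*

*(c) If $x_k\to\bar x$ are $(\delta_k,\varepsilon_k)$-stationary and $\delta_k,\varepsilon_k\to0$, then*
$$\limsup_{y\to\bar x,\ y\in\operatorname{dom}\varphi,\ t\downarrow0}\frac{\varphi(y+tv)-\varphi(y)}{t}\ge0\qquad\text{for all }v.$$

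*(d) If $\varphi$ is convex and $x$ is $(\delta,\varepsilon)$-stationary, then*
$$\inf_{B(x,\delta)}\varphi\le\sup_{B(z,\delta)}\varphi+\varepsilon\|z-x\|\qquad\text{for all }z.$$

**Proof.** A convex set misses $B(0,\varepsilon)$ exactly when $\langle\cdot,v\rangle\le-\varepsilon$ on it for some unit vector $v$. Thus (a) and (b) follow from Lemma 2.

If the limit in (c) is negative for some $v$, then $\langle\xi,v\rangle$ is bounded above by a negative constant for all subgradients $\xi$ at points near $\bar x$. This contradicts the stationarity of $x_k$ for large $k$.

For (d), every $\xi\in\hat\partial\varphi(y)$ with $y\in B(x,\delta)$ satisfies
$$\langle\xi,z-x\rangle\le\varphi(y+z-x)-\varphi(y)\le\sup_{B(z,\delta)}\varphi-\inf_{B(x,\delta)}\varphi .$$
Take a convex combination of norm below $\varepsilon$. □

**Remark 1.** For a locally Lipschitz objective plus the indicator of a closed set, (c) gives Clarke stationarity along hypertangent directions, the type of guarantee obtained for direct search in [15]. Definition 2 has limitations. Both sides of a jump contribute subgradients. If $\operatorname{dom}\varphi$ contains no segment, every point of it is stationary. For this reason we penalize the equality constraints in (1).

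**Example 1.** Let $\varphi(x)=x$ for $x\ge0$, $\varphi(x)=x+2$ for $-1\le x<0$, and $\varphi(x)=+\infty$ for $x<-1$. The derivative equals $1$ wherever it exists, so no convex combination of gradients is small. For $\varepsilon\le1$, the $(\delta,\varepsilon)$-stationary points are exactly those at distance less than $\delta$ from one of the local minimizers $-1$ and $0$. At these two points we may take $D=\mathbb R_+$ and $\partial_D^*\varphi=\{1\}$. The term $N_D(0)=\mathbb R_-$ then supplies the inclusion in (b).

We now obtain a multiplier rule for (1).

**Theorem 1.** *Let $x$ be $(\delta,\varepsilon)$-stationary for $P_\rho$, and put $B=B(x,\delta)$. Let $\mathcal U$ be the list of the functions $g_i$, $h_j$, $-h_j$, $G_k$, $H_k$, $-H_k$. For every choice of directional upper convexificators, there are multipliers $\lambda_u\in[0,\rho]$ such that*
$$0\in\partial_\delta^*f(x)+\sum_{u\in\mathcal U}\lambda_u\,\partial_\delta^*u(x)+B(0,\varepsilon), \tag{3}$$
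*and the following rules hold:*

- *$\lambda_{g_i}=0$ if $g_i\le0$ on $B$;*
- *$\lambda_{-H_k}=0$ if $H_k\ge0$ on $B$;*
- *$\lambda_{G_k}=0$ if $G_k\le0$ on $B$, or if $G_k>H_k$ on $B$;*
- *$\lambda_{H_k}=0$ if $G_k\le0$ on $B$, or if $H_k>G_k$ on $B$.*

**Proof.** Let $\mathcal U'$ consist of the functions whose multipliers are not set to zero by these rules. The ball $B$ meets $\operatorname{dom}f$, so
$$Q=\partial_\delta^*f(x)+\sum_{u\in\mathcal U'}[0,\rho]\,\partial_\delta^*u(x)$$
is nonempty and convex. Suppose that $Q$ misses $B(0,\varepsilon)$. Then there is a unit vector $v$ for which the numbers $s_u=\sup\{\langle\xi,v\rangle:\xi\in\partial_\delta^*u(x)\}$ satisfy
$$s_f+\rho\sum_{u\in\mathcal U'}(s_u)_+\le-\varepsilon .$$
In particular, these numbers are finite.

Consider a step $tv$, $t>0$, inside $B$. By Lemma 2, $f$ increases by at most $ts_f$. For $u\in\mathcal U'$, the function $u_+$ increases by at most $t(s_u)_+$. The terms $(g_i)_+$ and $(-H_k)_+$ excluded from $\mathcal U'$ vanish on $B$, and $|h_j|=(h_j)_++(-h_j)_+$.

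It remains to treat $\min\{(G_k)_+,(H_k)_+\}$. This term is zero on $B$ if $G_k\le0$ there. Otherwise, it equals $(H_k)_+$ if $G_k>H_k$ on $B$, and it equals $(G_k)_+$ if $H_k>G_k$ on $B$. In the remaining case, both functions belong to $\mathcal U'$, and the term increases by at most $t(s_{G_k})_++t(s_{H_k})_+$.

Hence $P_\rho$ satisfies (2), contrary to Proposition 1(a). □

**Remark 2.** Condition (3) is an approximate form of the generalized weak stationarity in ([2], Definition 6). The convexificators, their cones and the activity of the constraints are taken over a ball. No constraint qualification or star-shapedness is required.

## 4. Computation of Stationary Points

### 4.1. Smoothing

Let $\varphi\in\mathcal F$, and put
$$r=\frac\delta4,\qquad\eta=\frac\varepsilon\Delta,\qquad b=r\eta=\frac1{4\kappa},\qquad a=\frac{16(n+\ell)}r .$$
Let $q$ be the probability density proportional to $e^{-a(\|z\|-r)_+}$. With the convention $e^{-\infty}=0$, define
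$$\Psi(w)=\int e^{-\varphi(w+z)/\Delta}\,q(z)\,dz,\qquad F=\log\Psi .$$

A random vector $Z(w)$ is generated as follows. Draw $z$ from $q$, evaluate $\varphi(w+z)$, and accept $z$ with probability $e^{-\varphi(w+z)/\Delta}$. Repeat until a draw is accepted. Return $az/\|z\|$ if $\|z\|>r$, and $0$ otherwise.

**Lemma 4.** *The function $\Psi$ is $C^1$, with $0<\Psi\le1$ and $\Psi(x_0)\ge p/(2e)$. Generating $Z(w)$ takes $1/\Psi(w)$ evaluations on average, and*
$$\|Z(w)\|\le a,\qquad\mathbb EZ(w)=\nabla F(w).$$
*If $\Psi(w)\ge e^{-3}p$, the following also hold.*

*(a) Some $y$ with $\|y-w\|\le2r$ satisfies $\varphi(y)\le\Delta(4+\log(1/p))$.*

*(b) If $v$ satisfies (2) and $\|w-x\|\le r$, then $\langle\nabla F(w),v\rangle\ge3\eta/4$.*

*(c) Every unit vector $v$ satisfies $\mathbb E\exp\big(n\langle Z(w),v\rangle^2/(4a^2)\big)\le e^{4\ell}$.*

**Proof.** Let $|B_r|$ be the volume of a ball of radius $r$, and put $J(a')=\int e^{-a'(\|z\|-r)_+}dz$. For $a'r\ge2n$,
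$$1\le\frac{J(a')}{|B_r|}=1+\frac nr\int_0^\infty e^{-a's}\Big(1+\frac sr\Big)^{n-1}ds\le1+\frac n{a'r-n}\le2 .$$
Thus $q\ge1/(2|B_r|)$ on $B(0,r)$, which gives the bound on $\Psi(x_0)$. Since $q>0$, we have $\Psi>0$ everywhere.

The function $\Psi$ is the convolution of a bounded function with $q\in W^{1,1}$. It is therefore $C^1$, and
$$\nabla\Psi(w)=a\int_{\|z\|>r}\frac z{\|z\|}\,e^{-\varphi(w+z)/\Delta}q(z)\,dz .$$
A draw is accepted with probability $\Psi(w)$, and the accepted draw has density $e^{-\varphi(w+z)/\Delta}q(z)/\Psi(w)$. This proves the assertions on $Z(w)$.

Split $q=q_0+q_1$, where $q_0=\min\{q,\,e^{-ar}/J(a)\}$, and split $\Psi=\Psi_0+\Psi_1$ accordingly. The kernel $q_1$ is nonnegative and vanishes for $\|z\|\ge2r$. Also $\|\nabla q_0\|\le aq_0$ almost everywhere, so $\|\nabla\Psi_0\|\le a\Psi_0$. Bounding the minimum by the geometric mean gives
$$\Psi_0\le\int q_0\le e^{-ar/2}\frac{J(a/2)}{J(a)}\le2e^{-ar/2}.$$
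Since $a/\eta=4\kappa ar$ and $ar/4\ge4+4\ell$, it follows that
$$\Big(1+\frac a\eta\Big)\Psi_0\le10\kappa\,ar\,e^{-ar/2}\le20\kappa e^{-ar/4}\le20e^{-8}p\le\frac{e^{-3}p}4. \tag{4}$$

Now let $\Psi(w)\ge e^{-3}p$. By (4), $\Psi_1(w)>e^{-4}p$, which gives (a).

For (b), condition (2) gives
$$e^{-\varphi(w+z+tv)/\Delta}\ge e^{\eta t}e^{-\varphi(w+z)/\Delta}\qquad(\|z\|\le2r,\ 0<t<r).$$
Hence $\Psi_1(w+tv)\ge e^{\eta t}\Psi_1(w)$, and so $\langle\nabla\Psi_1(w),v\rangle\ge\eta\Psi_1(w)$. Using (4), we obtain
$$\langle\nabla\Psi(w),v\rangle\ge\eta\Psi(w)-(\eta+a)\Psi_0(w)\ge\tfrac34\eta\Psi(w).$$

For (c), the direction $\theta=z/\|z\|$ is uniform on the sphere under $q$. The even moments of $\sqrt n\langle\theta,v\rangle$ are at most those of a standard normal variable, so $\mathbb Ee^{n\langle\theta,v\rangle^2/4}\le\sqrt2$ under $q$. The accepted draw has density at most $q/\Psi(w)$. The expectation in (c) is therefore at most $\sqrt2e^3/p\le e^{4\ell}$. □

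### 4.2. The Algorithm

For a sufficiently large absolute constant $C_1\ge256$, put
$$M=\Big\lceil C_1\frac{a^2}{\eta^2}\Big(1+\frac{\ell^2}n\Big)\Big\rceil,\qquad\alpha=\frac rM,\qquad\gamma=\frac\alpha{a\sqrt M}.$$

**Algorithm 1.** Start with the center $\hat x=x_0$, and repeat the following round.

1. Set $y_0=\hat x$ and $d_1=0$.
2. For $i=1,\dots,M$, draw $s_i$ uniformly from $[0,1]$ and generate $Z_i=Z(y_{i-1}+s_id_i)$. Set $y_i=y_{i-1}+d_i$. Let $d_{i+1}$ be the projection of $d_i+\gamma Z_i$ onto the closed ball of radius $\alpha$ about $0$.
3. If $\|Z_1+\dots+Z_M\|\le M\eta/2$, return $\hat x$. Otherwise, replace $\hat x$ by $y_M$.

If the algorithm has not returned within $9000M\kappa/p$ evaluations, it stops and returns $x_0$.

**Theorem 2.** *For every $\varphi\in\mathcal F$, Algorithm 1 uses at most $C(n+\ell^2)^2\kappa^3/p$ evaluations. With probability at least $9/10$, its output $\hat x$ is $(\delta,\varepsilon)$-stationary, and $B(\hat x,\delta)$ contains a point at which $\varphi\le\Delta(4+\log(1/p))$.*

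**Proof.** We have $a/\eta=64\kappa(n+\ell)$ and $(n+\ell)^2\le3n(n+\ell^2)$. Hence $M\le C\kappa^2(n+\ell^2)^2$, which gives the bound on the evaluations. We analyze the algorithm without its budget and then show that the budget is rarely reached. Number the rounds $j=0,1,\dots$, and note that
$$a\alpha\le a\alpha\sqrt M\le b/16 .$$

*Step 1: the smoothed function increases.* For $\|d\|\le\alpha$, nonexpansiveness of the projection gives
$$\|d_{i+1}-d\|^2\le\|d_i-d\|^2-2\gamma\langle Z_i,d-d_i\rangle+\gamma^2a^2 .$$
Sum over $i\le t$, where $t\le M$, and take $d$ of length $\alpha$ along $\sum_{i\le t}Z_i$. This gives
$$\sum_{i\le t}\langle Z_i,d_i\rangle\ge\alpha\Big\|\sum_{i\le t}Z_i\Big\|-a\alpha\sqrt M\ge\alpha\Big\|\sum_{i\le t}Z_i\Big\|-\frac b{16}. \tag{5}$$
The left side is always at least $-b/16$. Over a complete round that does not return, it is at least $7b/16$.

The vector $d_i$ is determined before step $i$, and $s_i$ is uniform. Therefore
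$$X_i=F(y_i)-F(y_{i-1})-\langle Z_i,d_i\rangle$$
has conditional mean zero and lies in a predictable interval of length $2a\alpha$. Count the steps consecutively over all rounds. By Hoeffding's lemma,
$$\exp\Big(-4\sum_{i\le t}X_i-8a^2\alpha^2t\Big)$$
is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-e^{-4}$,
$$\sum_{i\le t}X_i\ge-1-2a^2\alpha^2t\qquad\text{for all }t. \tag{6}$$

Call a step of round $j$ *regular* if
$$\Psi\ge e^{-3+3jb/8}\,p\qquad\text{on its segment }[y_{i-1},y_i].$$
Regularity is determined before the step is taken. Suppose that (6) holds. We have $2a^2\alpha^2M\le b/16$, and $F$ is $a$-Lipschitz. By (5), every point $w$ on a segment of round $j$ satisfies
$$F(w)\ge F(x_0)+\frac{7jb}{16}-\frac b{16}-1-\frac{(j+1)b}{16}-\frac b{16}\ge\log p-3+\frac{3jb}8 .$$
Thus all steps are regular. Since $\Psi\le1$, regular steps occur only in rounds $j\le32\kappa\ell$. On the event (6), the algorithm therefore returns within $33\kappa\ell$ rounds.

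*Step 2: the stopping test is reliable.* Condition on the history up to the start of a round whose center $\hat x$ is not stationary. Choose $v$ as in (2) for $x=\hat x$. All segments of the round lie within distance $M\alpha=r$ of $\hat x$.

In a regular step, $Y_i=\langle Z_i,v\rangle$ has conditional mean at least $3\eta/4$, by Lemma 4(b). By Lemma 4(c) and Jensen's inequality, it satisfies the hypothesis of Lemma 3(a), conditionally, with $s^2=16\ell a^2/n$.

If all steps of the round are regular and the round returns, the centered variables $Y_i$ sum to at most $-M\eta/4$. Replace the centered variables by zero in irregular steps and apply Chernoff's bound. The probability of this event is at most
$$\exp\Big(-\frac{Mn\eta^2}{1024\,C_0\,\ell a^2}\Big)\le e^{-10\ell},$$
provided that $C_1$ is large. The sum over the first $33\kappa\ell$ rounds is at most $33\kappa\ell e^{-10\ell}<0.01$.

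*Step 3: the budget suffices.* By Lemma 4, the expected number of evaluations made in regular steps is at most
$$\sum_{j\ge0}\frac{Me^{3-3jb/8}}p\le\frac{430M\kappa}p .$$
By Markov's inequality, this number reaches the budget with probability below $0.05$.

The three failure probabilities sum to less than $0.1$. Outside these events the output is stationary and $\Psi(\hat x)\ge e^{-3}p$. Lemma 4(a) gives the last assertion. □

**Corollary 1.** *Suppose that $P_\rho\in\mathcal F$. Apply Algorithm 1 to $P_\rho$, which takes at most $C(n+\ell^2)^2\kappa^3/p$ evaluations of the data of (1). With probability at least $9/10$, its output $\hat x$ satisfies the conclusion of Theorem 1, and some $y\in B(\hat x,\delta)$ satisfies*
$$f(y)+\rho V(y)\le\Delta\big(4+\log(1/p)\big).$$

**Proof.** Combine Theorems 1 and 2. □

**Example 2.** Suppose that a fraction $p$ of $B(x_0,\delta/4)$ is feasible for (1), with $f\le\Delta$ there. Then $P_\rho\in\mathcal F$ for every $\rho$, and the evaluation bound depends neither on $\rho$ nor on the number of constraints.

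Suppose instead that $f\le\Delta_0$ and $V\le L\delta$ on that ball, as may happen with equality constraints. Then we can take $p=1$ and $\Delta=\Delta_0+\rho L\delta$. Corollary 1 gives $V(y)\le4(\Delta_0/\rho+L\delta)$.

## 5. Lower Bound

We first construct a function whose stationary points lie behind a chain of hidden directions. We then show that noisy evaluations reveal these directions slowly. Finally, we build the noise into a fixed smooth function.

### 5.1. A Chain of Hidden Directions

Let $m=\lfloor(n-3)/2\rfloor$. A point $w\in\mathbb R^{n-2}$ has a coordinate $s$, two blocks $w^0,w^1\in\mathbb R^m$, and possibly one unused coordinate. Let $T\ge1$, and let $u_1,\dots,u_T$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Put $u_0=u_{T+1}=0$ and
$$z_i(w)=\langle u_i,w^{\,i\bmod2}\rangle .$$
For $0\le i\le T$, define
$$K_i=\{w:\ 8i\le s\le8i+12,\ \ \|w^0\|\le20,\ \ \|w^1\|\le20,\ \ z_i(w)\ge10\},$$
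omitting the last condition when $i=0$. Let
$$\psi_i(w)=48T+52-40i-s-z_i(w)-z_{i+1}(w)\qquad(w\in K_i),$$
and let $\psi_i=+\infty$ elsewhere. Put $\Phi_i=\min_{j\le i}\psi_j$ and $\Phi=\Phi_T$.

Only consecutive sets $K_i$ can meet, and $\psi_{i+1}\le\psi_i$ on $K_i\cap K_{i+1}$. The finite values of $\Phi$ lie in $[0,140T]$.

A vector $x\in\mathbb R^m$ *detects* $u$ if $\|x\|\le21$ and $\langle u,x\rangle\ge9$. A point $w$ detects $u_i$ if its block $w^{\,i\bmod2}$ does. By Hoeffding's inequality, a fixed vector detects a uniform $u$ with probability at most $e^{-m/11}$.

**Lemma 5.** *If $\bar w$ does not detect $u_T$, there is a unit vector $v$ such that $\Phi(w+tv)\le\Phi(w)-t/5$ whenever $t>0$ and $w,\,w+tv\in B(\bar w,1)$.*

**Proof.** Put $B=B(\bar w,1)$. This ball misses $K_T$. We may assume that it meets $\operatorname{dom}\Phi$, so both blocks of $\bar w$ have norm below $21$.

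Suppose first that $|\bar s-8i-12|\ge1$ for all $i<T$. Increasing $s$ inside $B$ then preserves membership in each $K_i$ and decreases $\psi_i$ at unit rate. We take for $v$ the direction of increasing $s$.

Otherwise, $|\bar s-8i-12|<1$ for some $i<T$. Then $B$ can meet only $K_i$ and $K_{i+1}$, and the bounds on $s$ in $K_{i+1}$ hold throughout $B$. If $z_{i+1}(\bar w)\ge11$, then $K_i\cap B\subseteq K_{i+1}$. Hence $\Phi=\psi_{i+1}$ on $B$, and the same direction works.

Finally, let $z_{i+1}(\bar w)<11$, and put $\nu=(i+1)\bmod2$. Move only block $\nu$, in the direction
$$v'=20u_{i+1}-\bar w^\nu,\qquad\text{where }\|v'\|<41\text{ and }\langle u_{i+1},v'\rangle>9 .$$
This leaves $s$, $z_i$ and $z_{i+2}$ unchanged and increases $z_{i+1}$. If $\|\bar w^\nu\|\le19$, the bound $\|w^\nu\|\le20$ holds throughout $B$. If $\|\bar w^\nu\|>19$, then for $w\in B$,
$$\langle w^\nu,v'\rangle=20z_{i+1}(w)-\langle w^\nu,\bar w^\nu\rangle\le240-19\cdot18<0,$$
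so $\|w^\nu\|$ decreases. Thus membership in $K_i$ and in $K_{i+1}$ is preserved. Both $\psi_i$ and $\psi_{i+1}$ decrease at a rate above $9/41>1/5$ per unit length. □

### 5.2. Noisy Evaluations

Fix $\sigma>0$ and $p'\in(0,1]$. Let $\mu$ be the law of a variable $\xi$ that equals $+\infty$ with probability $1-p'$ and otherwise has density $(2/\sigma)\sin^2(\pi\xi/\sigma)$ on $[0,\sigma]$.

Write $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. The square root of the above density belongs to $W^{1,2}(\mathbb R)$, and its derivative has $L^2$ norm $\pi/\sigma$. Hence the laws of $\xi+\lambda$ and $\xi+\lambda'$ satisfy
$$\mathsf H^2\le\frac{p'\pi^2(\lambda-\lambda')^2}{2\sigma^2}. \tag{7}$$

**Lemma 6.** *There is $c_1>0$ with the following property. Let $m\ge1/c_1$, and let $N_0$ be an integer with*
$$1\le N_0\le\min\{c_1m^2\sigma^2/p',\ e^{m/22}\}.$$
*Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$. A procedure adaptively chooses $N_0$ vectors $x_t$ with $\|x_t\|\le20$ and observes $\xi_t-\langle u,x_t\rangle$, where the $\xi_t$ are independent with law $\mu$. It then lists $N_0$ vectors. The probability that a listed vector detects $u$ is at most $1/20$.*

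**Proof.** Fix the random numbers of the procedure. Let $Y$ be the sequence of observations, and let $P_u$ be its law. Write $u^{(j)}$ for $u$ with the sign of coordinate $j$ changed. By (7), this change alters the conditional law of observation $t$ by a squared Hellinger distance of at most
$$e_{tj}=\frac{2\pi^2p'x_{t,j}^2}{m\sigma^2}.$$
Along every run, $\sum_{t,j}e_{tj}\le\beta m$, where $\beta=800\pi^2c_1<1$.

Fix $j$. Stop the experiment just before an observation that would make $\sum_te_{tj}$ exceed $\beta^{2/3}$. Consider the stopped laws under $u$ and $u^{(j)}$. Their affinity $\int\sqrt{dP\,dQ}$ is an average, over runs, of the products of the one-step affinities. Each product is at least $1-\beta^{2/3}$. The stopped laws are therefore within $\sqrt2\beta^{1/3}$ in total variation. Coupling them gives
$$\operatorname{TV}(P_u,P_{u^{(j)}})\le\sqrt2\beta^{1/3}+P_u\Big(\sum_te_{tj}>\beta^{2/3}\Big).$$
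In any run, the last event occurs for at most $\beta^{1/3}m$ indices $j$. Hence
$$\sum_j\operatorname{TV}(P_u,P_{u^{(j)}})\le3\beta^{1/3}m .$$

The coordinates of $u$ are independent, so $I(u;Y)$ is at most the sum over $j$ of the information that $Y$ carries about coordinate $j$ given the other coordinates. The information about a fair bit is at most the total variation distance between the two conditional laws. Thus $I(u;Y)\le3\beta^{1/3}m$.

If $u$ were independent of $Y$, the list would detect it with probability at most $N_0e^{-m/11}\le e^{-m/22}$. By Lemma 3(b), the true probability is at most $66\beta^{1/3}+22(\log2)/m$. This is at most $1/20$ when $c_1$ is small. □

**Lemma 7.** *In addition to the assumptions of Lemma 6, let $T^2N_0e^{-m/11}\le1/20$ and $N+1\le TN_0/2$. A procedure makes $N$ adaptive queries $w$, answered by $\Phi(w)+\xi$ with independent noises of law $\mu$. Its output detects $u_T$ with probability at most $3/20$.*

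**Proof.** Treat the output as a last query. Consider a modified oracle with a counter $i$, initially $0$. On receiving $w$, it first raises $i$ by one if $i<T$ and $w$ detects $u_{i+1}$. It then answers $\Phi_i(w)+\xi$.

When a query arrives with the counter at $i$, the history is independent of $u_{i+2},\dots,u_T$. The probability that any query detects one of these later directions is at most
$$(N+1)Te^{-m/11}\le1/20 .$$
If this never happens, each query lies outside every $K_j$ whose index exceeds the updated counter. The two oracles then give the same answers, and the output can detect $u_T$ only if the counter reaches $T$.

Let stage $i$ consist of the queries that arrive with the counter at $i$. At the moment when the counter becomes $i$, before the answer is given, $u_{i+1}$ is still independent of the history and of $u_1,\dots,u_i$. Give all of this information to the procedure.

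On $K_i$, the value $\Phi_i(w)$ is a known number minus $\langle u_{i+1},w^{(i+1)\bmod2}\rangle$, and this block has norm at most $20$. Outside $K_i$, the value does not involve $u_{i+1}$. Every answer in this stage can therefore be simulated from one observation of the kind in Lemma 6.

Freeze the counter at $i$, and list the first $N_0$ queries of the stage. They are determined by at most $N_0$ observations, including the answer to the query that raised the counter. By Lemma 6, stage $i$ is completed within $N_0$ queries with probability at most $1/20$.

To reach $T$ within $TN_0/2$ queries, at least $T/2$ stages must be completed this quickly. By Markov's inequality, this has probability at most $1/10$. □

### 5.3. Exact Evaluations of a Smooth Function

**Theorem 3.** *There are constants $c,C_2>0$ with the following property. Let $\kappa\ge4000$ and $n\ge C_2\ell$. For every randomized algorithm that makes at most $cn^2\kappa^3/p$ evaluations, there is a real-valued $C^\infty$ function in $\mathcal F$ on which it returns a $(\delta,\varepsilon)$-stationary point with probability at most $1/4$.*

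**Proof.** Write points of $\mathbb R^n$ as $(w,t,y)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. By rescaling and translation, we may assume that
$$\delta=\tfrac12,\qquad\varepsilon=\tfrac1{10},\qquad\Delta=\tfrac\kappa{20},$$
and that $x_0$ has $s=6$ and all other coordinates zero. Put
$$T=\Big\lfloor\frac\Delta{200}\Big\rfloor,\qquad\sigma=\frac\Delta2,\qquad p'=\min\{1,2p\},\qquad N_0=\Big\lfloor\frac{c_1m^2\sigma^2}{p'}\Big\rfloor .$$
For $C_2$ large and $c$ small, Lemmas 6 and 7 apply with $N=\lceil cn^2\kappa^3/p\rceil$. We may assume that the algorithm makes exactly $N$ distinct queries.

We translate the instance by a vector $\vartheta$ drawn uniformly from the unit ball. Equivalently, we add $\vartheta$ to the starting point, to every query and to the output. Below, "query" and "output" refer to these shifted points.

*Step 1: an experiment with fresh noise.* Draw $t^*$ uniformly from $[0,200]$. Let $\mu'$ be the uniform law on $[0,20000N]$. Answer a query $(w,t,y)$ by
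$$\min\{\Phi(w)+\xi,\ \ 2\Delta+|t-t^*|+\xi'\}, \tag{8}$$
with fresh independent noises $\xi\sim\mu$ and $\xi'\sim\mu'$. The first entry is the minimum whenever it is finite, since $140T+\sigma<2\Delta$.

Replacing $t^*$ by $0$ in (8) changes the law of each answer by at most $1/(100N)$ in total variation. After this replacement, the run is independent of $t^*$ and can be simulated with the oracle of Lemma 7. Hence the output $(\hat w,\hat t,\hat y)$ of the original experiment satisfies
$$\mathbb P\big(\hat w\text{ detects }u_T\ \text{ or }\ |\hat t-t^*|<1\big)\le0.15+0.01+0.01=0.17. \tag{9}$$

Almost surely, all queries avoid the closed null set
$$E_0=\{t=t^*\}\cup\bigcup_i\big(\operatorname{bd}K_i\times\mathbb R^2\big).$$
Indeed, given the hidden parameters and the past, every answer has a Lebesgue density. The law of the experiment is therefore absolutely continuous with respect to the law obtained by supplying independent Gaussian answers. Under the latter law, the unshifted queries are independent of $\vartheta$ and $E_0$, so the shifted queries avoid $E_0$ almost surely.

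*Step 2: freezing the noise.* Independently draw $\theta$ uniformly from the unit ball of $\mathbb R^{n-1}$ and $\theta_0$ uniformly from $[0,1]$. Put
$$\Lambda(w,t,y)=y+\langle\theta,(w,t)\rangle+\theta_0 .$$
For $\tau>0$, let $\Xi$ and $\Xi'$ be constant on each cell $[k\tau,(k+1)\tau)$, $k\in\mathbb Z$. Their values are independent, with laws $\mu$ and $\mu'$ respectively. Define
$$\varphi_0=\min\{\Phi(w)+\Xi(\Lambda),\ \ 2\Delta+|t-t^*|+\Xi'(\Lambda)\}.$$
This function is finite, nonnegative and locally bounded. It is locally affine outside the closed set $E=E_0\cup\{\Lambda\in\tau\mathbb Z\}$.

Let $\varphi$ be the convolution of $\varphi_0$ with a smooth radial probability density supported in $B(0,\omega)$, where $0<\omega<1/2$. Then $\varphi$ is $C^\infty$ and nonnegative. It equals $\varphi_0$ at every point whose distance from $E$ exceeds $\omega$.The experiment in Step 1 is independent of $(\theta,\theta_0)$. Its queries therefore have distinct values of $\Lambda$ almost surely, and for fixed $\tau$ they avoid $E$ almost surely. Choose $\tau$ small and then $\omega$ small. With probability at least $0.99$, the queries lie in distinct cells and at distance greater than $\omega$ from $E$.

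Reveal the values of $\Xi$ and $\Xi'$ only when a cell is first queried. This couples the run on $\varphi$ with the experiment in Step 1, and the two agree on the preceding event. For the run on $\varphi$, the event in (9) thus has probability at most $0.18$.

*Step 3: the starting condition.* Within distance $2$ of $x_0$, we have $w\in K_0$ and $\Phi(w)\le48T+52\le\Delta/2$. Hence $\varphi_0\le\Delta$ there wherever $\Xi(\Lambda)$ is finite. If $p'=1$, then $\varphi\le\Delta$ on the whole shifted starting ball.

Otherwise $p'=2p$. Since $\|\nabla\Lambda\|\ge1$, each cell accounts for a fraction $O(\tau)$ of that ball, with a constant depending only on $n$. The fraction on which $\Xi(\Lambda)$ is finite has mean $2p$ and variance $O(\tau)$. For small $\tau$, it exceeds $3p/2$ with probability at least $0.99$. For small $\omega$, the points within distance $\omega$ of a cell boundary make up a fraction below $p/2$.

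In both cases, $\varphi(\cdot+\vartheta)\in\mathcal F$ with probability at least $0.99$.

*Step 4: the output is not stationary.* Suppose that $\hat w$ does not detect $u_T$ and that $|\hat t-t^*|\ge1$. Take $v$ from Lemma 5, put $\varsigma=\operatorname{sign}(t^*-\hat t)$, and set
$$\tilde v=\big(v,\ \varsigma,\ -\langle\theta,(v,\varsigma)\rangle\big).$$
Then $\|\tilde v\|\le2$, and $\Lambda$ is constant along $\tilde v$. In the unit ball about the output, a step $\lambda\tilde v$ with $\lambda>0$ decreases each finite entry of the minimum defining $\varphi_0$ by at least $\lambda/5$. The same is therefore true of $\varphi_0$.

Convolution preserves this property in the ball of radius $1/2$. Thus $\varphi$ satisfies (2) there with $\varepsilon=1/10$, and the output is not stationary.

Conditioned on membership in $\mathcal F$, the average probability of success is at most $0.18/0.99<1/4$. Some realization of $\varphi(\cdot+\vartheta)$ is the required function. □

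**Corollary 2.** *Let $\kappa\ge4000$ and $n\ge C_2\ell^2$. The least number of evaluations with which a randomized algorithm finds a $(\delta,\varepsilon)$-stationary point of every $\varphi\in\mathcal F$, with probability at least $9/10$, is $\Theta(n^2\kappa^3/p)$. The same holds for the subclass of real-valued $C^\infty$ functions.*

**Proof.** Combine Theorems 2 and 3. □

Randomization cannot be dispensed with. Deterministic lower bounds for a given Lipschitz constant appear in [25,26]. When no constant is given, no finite number of evaluations suffices.

**Example 3.** Let $n\ge2$ and $\kappa\ge4$. Run a deterministic algorithm on the constant function $\Delta/2$, and suppose that it returns $\hat x$ after finitely many queries. Choose a unit vector $v'$ such that $\langle v',\cdot\rangle$ separates the query points, and a unit vector $v\perp v'$.

Let $\psi(y)$ be the projection of $-\varepsilon\langle v,y-\hat x\rangle$ onto $[-\delta\varepsilon,\delta\varepsilon]$. Choose a piecewise affine continuous function $\Xi:\mathbb R\to[-\delta\varepsilon,\delta\varepsilon]$ with $\Xi(\langle v',y\rangle)=-\psi(y)$ at every query point $y$. Then
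$$\varphi=\Delta/2+\psi+\Xi(\langle v',\cdot\rangle)$$
takes values in $[0,\Delta]$ and gives the same answers. It satisfies (2) at $\hat x$, so the algorithm fails on it.

## 6. Conclusions

We have shown that a Goldstein-type stopping criterion, and hence its version with directional convexificators, can be met for every nonnegative lower semicontinuous function from a starting ball on which the function is bounded on a known fraction. The number of evaluations is polynomial in $n$, $\Delta/(\delta\varepsilon)$ and $1/p$. When $\kappa\ge4000$ and $n\ge C\ell^2$, the order $n^2\kappa^3/p$ is optimal among randomized methods that use function values, and it is the same for smooth functions as for discontinuous ones. For programs with vanishing constraints, the method yields an approximate multiplier rule without constraint qualifications.

Several questions remain open. The lower bound does not cover dimensions below $C_2\ell$, where the dependence on $\kappa$ may be smaller. It also concerns function values only, and an oracle that returns subgradients may change the rate. Finally, the multiplier rule (3) is of weak type. It would be useful to know the cost of approximating the Mordukhovich and strong stationarity conditions of [2] for discontinuous data.
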